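# The Last Point of Disagreement: A Short Proof of the Power of Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract**

Korb and Nyberg (2006) argue that, once every variable of a recursive linear system has its own intervention, only one plausible causal model fits the data. I give a one-paragraph proof. Take the last variable, in causal order, at which two models disagree, and subtract their predictions for an intervention on it. The single equation that remains yields both the distinguishability theorem and the uniqueness of the plausible model, including a case which the original proof omits. No d-separation, partial correlation or matrix inversion is used.

**Keywords:** Causal discovery, path models, intervention, identifiability, plausibility, simplicity.

## 1 Introduction

Different causal models can predict exactly the same observations. Korb and Nyberg (2006), hereafter KN, ask whether they can also predict the same experiments. Their Theorem 3 says that distinct models, with no idle arcs, cannot. Their Theorem 6 extends this to rivals which also dispute how the interventions are attached to the system, so long as those rivals are plausible.

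This paper proves both theorems by one elementary argument. The setting is that of KN, namely the recursive linear path models of Wright (1934). Neither faithfulness nor normality is assumed, and no earlier theorem is used. It is the proof, rather than the conclusion, that is offered as new.

## 2 Distinguishability and Plausibility

In Hesslow's (1976) example, a contraceptive pill promotes thrombosis directly and inhibits it by preventing pregnancy. If the two effects cancel, a false model with two arcs fits the observations as well as the true model with three. KN's remedy is to **augment** a model $M$ to a model $M'$, by giving each variable a new parent which represents an intervention on it. Writing $P_M$ for the distribution induced by $M$, their results are as follows. (The terms are defined in §3.)

**KN Theorem 3** *Let $M$ and $N$ be distinct positive models over the same variables, with $P_M=P_N$. Then $P_{M'}\neq P_{N'}$.*

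**KN Theorem 6** *Let $M$ be positive, and let $M$ and $M'$ be admissible. Then every admissible model over the augmented variables, other than $M'$, is implausible.*

I know of three routes to results of this kind.

The first uses conditional independence. KN condition on all but three of the variables and apply d-separation and Wright's rules to a partial correlation. They reach Theorem 6 through two intermediate theorems and a division into cases. That division omits rivals in which an intervention is a root with no child, or with one child but the wrong one. Oates et al. (2016) also argue by graphical separation. They do not need linearity, but they assume known targets and a form of faithfulness.

The second route peels childless variables off the graph. Li et al. (2023) and Wang et al. (2023) use peeling for interventions with unknown targets. Under additional assumptions they also allow interventions with several targets.

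The third and shortest route is matrix inversion. Let $B$ hold the coefficients among the original variables and $C$ those of the interventions. The matrix of responses to the interventions is $(\mathbf 1-B)^{-1}C$, where $\mathbf 1$ is the identity. If $C$ is known to be diagonal, rescaling and inverting recovers $B$. This argument is given by Zhang and Li (2026, §3), who add that the targets need not be known; see also Bazerque et al. (2013). KN Theorem 6 does require unknown targets. The quickest completion I know first shows that a rival's $C$ is nonsingular, and hence a scaled permutation matrix. It then removes the permutation by the lemma on permuted triangular matrices of Shimizu et al. (2006), and finally fixes the scales.

The proof below needs no inverse, no rank argument and no permutation lemma, because it does not reconstruct the model. It only locates an experiment on which two given models disagree. Suppose $X$ is the last variable whose outgoing arcs are in dispute, and nudge $X$. The earlier variables do not move, and the models agree about what the later ones pass on. So nothing is left to offset their disagreement about $X$.

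For KN Theorem 3 alone, inversion is also brief, and the gain is that one subtraction replaces the matrix algebra. For KN Theorem 6, the separate stage of matching interventions to targets disappears as well, since the same subtraction identifies the target.

Two ingredients are borrowed. Equation (2) below is the classical instrumental variable identity, a case of Wright's basic equation; Hyttinen et al. (2012) build on a version of it for perfect interventions. Working from the end of the causal order is the idea behind peeling, and is also used by Peters and Bühlmann (2014).

## 3 Definitions

Definitions 1–4 put KN's notions in the form of equations. All variables are measured from their means.

**Definition 1** *A **model** is a directed acyclic graph (dag) with a real coefficient on each arc. Each variable equals the weighted sum of its parents plus an error. The errors are independent, with finite positive variances. The model is **positive** if no arc has coefficient zero.*

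An absent arc is assigned the coefficient zero. Models are called distinct when their dags differ. Thus distinct positive models have different coefficients.

**Definition 2** *If $M$ is a model over $X_1,\dots,X_n$, its **augmentation** $M'$ adds, for each $j$, a root $I_j$ and an arc $I_j\to X_j$ with non-zero coefficient.*

The $I_j$ may be discrete or continuous. Restandardizing the variables after augmentation would only multiply coefficients by non-zero factors, which affects nothing below.

**Definition 3** *A model over $X_1,\dots,X_n,I_1,\dots,I_n$ is **targeted** if each $I_j$ is a root with at most one child. It is **plausible** if it is positive and targeted.*

These conditions exclude exactly KN's three types of implausibility. The child of $I_j$, if it has one, need not be $X_j$.

**Definition 4** *Reality is a positive model $R$. A model over the original variables is **admissible** if it can be parameterized to induce $P_R$. A model over the augmented variables is admissible if it can be parameterized to induce $P_{R'}$.*

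When an admissible model is called positive or plausible, this refers to the parameters which achieve the fit. KN's statements require this reading, since otherwise one could add an arc to $R$ and fit it with a zero.

**Definition 5** *The **response** of $X_i$ to $I_j$ is the regression slope $s_{ij}=\operatorname{Cov}(X_i,I_j)/\operatorname{Var}(I_j)$.*

Models with the same distribution have the same responses.

## 4 Results

Write $b_{ik}$ for the coefficient of $X_k\to X_i$ and $c_{ik}$ for that of $I_k\to X_i$, so that

$$X_i=\sum_k b_{ik}X_k+\sum_k c_{ik}I_k+e_i. \tag{1}$$

No variable is its own parent, so $b_{ii}=0$.

**Proposition 1** *In a targeted model, for all $i$ and $j$,*

$$s_{ij}=\sum_k b_{ik}s_{kj}+c_{ij}. \tag{2}$$

*Proof.* Each intervention is a root, and so equals its own error. Hence $I_j$ is independent of $e_i$ and of the other interventions. Take the covariance of (1) with $I_j$ and divide by $\operatorname{Var}(I_j)$. □

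**Theorem 1 (Uniqueness under Intervention)**
*If a targeted model $Q$ has the same responses as an augmented model $M'$, then it has the same coefficients.*

*Proof.* Write $b,c$ for the coefficients of $M'$ and $\tilde b,\tilde c$ for those of $Q$. Number the variables so that parents precede children in $M$. Suppose the coefficients differ, and let $j$ be the largest index for which they differ on an arc leaving $X_j$ or $I_j$. Reading (2) for $M'$ at $i=1,\dots,j$ in turn gives $s_{kj}=0$ for $k<j$, and $s_{jj}=c_{jj}\neq0$. Now subtract (2) for $Q$ from (2) for $M'$. The terms with $k<j$ vanish, and those with $k>j$ cancel by the choice of $j$, leaving

$$(b_{ij}-\tilde b_{ij})\,s_{jj}=\tilde c_{ij}-c_{ij}\qquad\text{for every } i. \tag{3}$$

At $i=j$ the left side is zero, so $\tilde c_{jj}=c_{jj}\neq0$. Thus $X_j$ is the one child of $I_j$ in both models, and the right side is zero for every $i$. Since $s_{jj}\neq0$, we also have $b_{ij}=\tilde b_{ij}$ for every $i$. This contradicts the choice of $j$. □

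That is the whole argument. KN's theorems are special cases.

**Corollary 1 (KN Theorem 3)** *If $M$ and $N$ are distinct positive models over the same variables, then $P_{M'}\neq P_{N'}$, whether or not $P_M=P_N$.*

*Proof.* The model $N'$ is targeted and its coefficients differ from those of $M'$. By Theorem 1, so do its responses. □

**Corollary 2 (KN Theorem 6)** *If $M$ is positive and $M'$ is admissible, then $M'$ is the only plausible admissible model over the augmented variables.*

*Proof.* A plausible admissible model $Q$ is targeted and induces $P_{R'}=P_{M'}$. By Theorem 1 it has the coefficients of $M'$. Both models are positive, so they have the same arcs. □

Restricting Corollary 2 to rivals of the form $N'$ gives KN's Theorem 5. Taking $M=R$ gives their Principle 4, that the augmented truth has no plausible competitor.

As in KN, joint interventions are unnecessary: equation (2) for a given $j$ still holds when the other interventions are held constant. So $n$ separate experiments and $n^2$ simple regressions supply all the data used. The difference exhibited between two models is one of regression slopes, whereas KN exhibit one of conditional independence.

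The interventions so far are imperfect, as in KN's proof, but Corollary 1 also holds for perfect ones. Replace the equation for $X_j$ in $M$ by $X_j=x$, for some $x\neq0$, and let $s_{ij}$ be the resulting mean of $X_i$ divided by $x$. For $i\neq j$, taking means gives (2) with $c_{ij}=0$. The parents of $X_j$ are unaffected and keep mean zero, so (2) holds at $i=j$ with $c_{jj}=1$. The same is true of $N$. The proof of Theorem 1 used nothing about responses except (2), so it applies unchanged.

There remains the question of simplicity. By Theorem 1, every targeted admissible model contains all the arcs of $R'$. So $R'$ is strictly the simplest of these models, and in particular the simplest admissible augmented model. KN close with an informal argument for a wider claim, their Principle 3′: that no admissible model over the augmented variables, targeted or not, has fewer arcs than the truth. That claim is false.

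**Proposition 2** *There is a reality $R$ for which some positive admissible model, with every intervention a root, has fewer arcs than $R'$.*

The example is in the Appendix. It also shows that the limit of one child per intervention cannot be dropped from Theorem 1.

## Appendix

*Proof of Proposition 2.* The example is Hesslow's, with three pills. The original variables are $W_1,W_2,W_3,Y,Z$. Let all interventions and errors be independent standard normal variables, and let $R'$ be

$$
\begin{aligned}
W_k&=I_k+e_k\qquad(k=1,2,3),\\
Y&=W_1+W_2+W_3+I_Y+e_Y,\\
Z&=Y-W_1-W_2-W_3+I_Z+e_Z.
\end{aligned}
$$

This model has $3+4+5=12$ arcs. Put $u=e_Y+e_Z$ and $v=(e_Y-e_Z)/2$. These are jointly normal and uncorrelated, hence independent, and the pair is independent of the interventions and the other errors. Substituting for $Y$ in the last equation, and then using $e_Y=u/2+v$, gives

$$
\begin{aligned}
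W_k&=I_k+e_k\qquad(k=1,2,3),\\
Z&=I_Y+I_Z+u,\\
Y&=W_1+W_2+W_3+\tfrac12Z+\tfrac12I_Y-\tfrac12I_Z+v.
\end{aligned}
$$

This is a positive acyclic model of the same random variables, and every intervention in it is a root. It has $3+2+6=11$ arcs. □
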